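# Trading gradients for function values in convex minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the exchange rate between gradients and function values for minimizing the maximum of $m$ smooth convex functions in high dimension. A gradient call returns one gradient of the Lagrangian, and a value call returns the $m$ function values. With the problem constants fixed, and for every $k\ge\varepsilon^{-1/2}$, a randomized algorithm reaches accuracy $\varepsilon$ with $\tilde O(k)$ gradient calls and $\tilde O(k+(\varepsilon k)^{-2})$ value calls. A lower bound for randomized algorithms matches this whole curve. If the functions are strongly convex with condition number $\kappa$, and at most $s$ are active at the solution, the algorithm converges linearly with $\tilde O(\sqrt\kappa)$ gradient calls and $\tilde O(\sqrt\kappa+s^2)$ value calls. Neither linear independence nor strict complementarity is needed. Deterministic algorithms can need exponentially more gradient calls, even when $s=\kappa=1$. All bounds count oracle calls in exact arithmetic.

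*Keywords:* Minimax problems; Random sketching; Active set; Global convergence; Oracle complexity

## 1. Introduction

The subject of this paper is the problem

$$(P)\qquad \min_{x\in R^n}F(x),\qquad F(x)=\max_{j\in I}f_j(x),\quad I=\{1,\dots,m\},$$

where each $f_j$ has an $L$-Lipschitz gradient. Write $f=(f_j)_{j\in I}$, let $J(x)$ be its $m\times n$ Jacobian, and let $\Lambda$ be the unit simplex of $R^m$. A multiplier at a solution $x^*$ is a vector $\lambda^*\in\Lambda$ with

$$J(x^*)^T\lambda^*=0,\qquad (\lambda^*)^Tf(x^*)=F(x^*).\tag{1.1}$$

The SQP methods of Han [1] and Zhou and Tits [2] evaluate the whole Jacobian at each iteration. So does Nesterov's accelerated method for convex minimax problems [3, Section 2.3]. Hu, Chen, Chen and Li [4] lower the cost of an iteration in two ways. They restrict the subproblem to a guess of the active set, following [5], and they compute a correction from extra function values. However, the guess uses all $m$ gradients, and it is guaranteed to be right only near a regular solution. Two questions arise. How much gradient information can function values replace? Can the inactive functions be made almost free from the first iteration on?

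To make these questions precise, we count two kinds of calls:

- a *value call* at $x$ returns $f(x)$;
- a *gradient call* at $(x,\lambda)$ returns the single vector $J(x)^T\lambda$.

In a design problem these are a simulation and an adjoint computation. For convex $f_j$, smoothing and mirror-prox [6,7] reach accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-1})$ calls of each kind. For affine $f_j$ on a ball, Karmarkar, O'Carroll and Sidford [8] lowered this to $\tilde O(\varepsilon^{-2/3})$; a randomized method is given in [9]. That exponent is optimal for the total number of calls, by Kornowski and Shamir [10] for deterministic algorithms and by Wu and Fang [11] for randomized algorithms and the saddle-point gap. These lower bounds charge both kinds of calls equally.

We count them separately and obtain the following results. The upper bounds hold with high probability. The symbol $\tilde O$ hides powers of logarithms of $m$, of the inverse failure probability and of the problem parameters. It hides no dependence on $n$.

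1. Let the $f_j$ be convex, let a solution lie within distance $R$ of the start, and let $G$ bound the gradients within distance $3R$. For every $k\ge\sqrt{1+LR^2/\varepsilon}$, one reaches $F(x)-F(x^*)\le\varepsilon$ with
$$\tilde O(k)\ \text{gradient calls and}\ \tilde O\big(k+(GR/\varepsilon k)^2\big)\ \text{value calls}$$
(Theorem 4.2). Thus $\tilde O(\varepsilon^{-1/2})$ gradient calls suffice, as for a single smooth function. Balancing the two counts extends the exponent $2/3$ to nonlinear functions.
2. This trade-off is optimal. In high dimension, a randomized algorithm with $k$ gradient calls and $V$ value calls needs $k^2(k+V)=\Omega((GR/\varepsilon)^2)$, provided $LR^2\ge18\varepsilon$ (Theorem 5.1).
3. Let the $f_j$ be $\mu$-strongly convex, put $\kappa=L/\mu$, and measure accuracy by $\|x-x^*\|$. The same trade-off then holds, with a constant that involves only the active gradients. If at most $s$ functions are active, $\tilde O(\sqrt\kappa)$ gradient calls and $\tilde O(\sqrt\kappa+s^2)$ value calls suffice (Theorem 4.1).
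4. Randomization is essential. There is a class of problems with $s=\kappa=1$ on which our algorithm makes $O(\log m)$ calls, while every deterministic algorithm needs $\Omega(\sqrt m)$ gradient calls. This holds for any given number of value calls, if $n$ is large enough (Theorem 5.2).

Several tools are borrowed. Sketching a Gram matrix is the idea of dual random projection [12] and of the iterative Hessian sketch [13], which also exploits sparsity. Pulling the iterates towards an anchor comes from Katyusha [14], and damping an accelerated step after the oracle call follows [15]. The lower bounds use Gaussian conditioning as in [11,16] and a resisting oracle as in [10]. The main new steps are to show that one sketch remains useful for a whole accelerated cycle although the Jacobian changes, and to find a change of measure under which value calls cost nothing.

Section 2 states the algorithm. Section 3 proves its global convergence, and Section 4 derives the rates. Section 5 constructs the worst-case examples, and Section 6 discusses what remains open.

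## 2. Algorithm

Norms without a subscript are Euclidean, and $C,C_0,C_1,C_2$ denote absolute constants. We put $\ell=1+\ln m$ and $\mathrm{KL}(\lambda'\|\lambda)=\sum_j\lambda'_j\ln(\lambda'_j/\lambda_j)$. Sections 2 and 3 use two assumptions.

**(H1)** Each $f_j$ is convex on $R^n$ and has an $L$-Lipschitz gradient.

**(H2)** There are a solution $x^*$, a multiplier $\lambda^*$ and a number $\mu>0$ such that
$$\mathrm{gap}(x):=(\lambda^*)^Tf(x)-F(x^*)\ge\tfrac\mu2\|x-x^*\|^2\quad\text{for all }x.$$

Assumption (H2) holds for every multiplier when the $f_j$ are $\mu$-strongly convex. Put $\kappa=L/\mu\ge1$. By [3, Theorem 2.1.5], (H1) gives, for $\alpha\in[0,1]$,

$$\tfrac1{2L}\|\nabla f_j(u)-\nabla f_j(v)\|^2\le f_j(u)-f_j(v)-\nabla f_j(v)^T(u-v)\le\tfrac L2\|u-v\|^2,\tag{2.1}$$

$$f_j(\alpha u+(1-\alpha)v)\le\alpha f_j(u)+(1-\alpha)f_j(v)-\tfrac{\alpha(1-\alpha)}{2L}\|\nabla f_j(u)-\nabla f_j(v)\|^2.\tag{2.2}$$

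From (2.1), (1.1) and the Cauchy–Schwarz inequality,

$$\sum_j\lambda_j^*\|\nabla f_j(x)-\nabla f_j(x^*)\|\le\sqrt{2L\,\mathrm{gap}(x)}.\tag{2.3}$$

Fix a block size $b\in I$, and let $\mathcal B$ be the family of $b$-element subsets of $I$. A *decomposition* of $v\in R^m$ is a sum $v=\sum_{B\in\mathcal B}v^B$ with $v^B$ supported in $B$. Define

$$\sigma_b=\min\Big\{\sum_B\|J(x^*)^T\lambda^B\|:\ \lambda^*=\sum_B\lambda^B\text{ is a decomposition with all }\lambda^B\ge0\Big\}.$$

Thus $\sigma_1=\sum_j\lambda_j^*\|\nabla f_j(x^*)\|$, and $\sigma_b=0$ if $\lambda^*$ has at most $b$ nonzero entries.

The following procedure builds a convex function of the multiplier from function values alone. Its parameters are an integer $r$ and a number $h\ge b\ell$.

**Algorithm A.** The input is a point $c$ and a number $\gamma>0$.

*Step (i).* Draw $\Omega\in R^{n\times r}$ with independent $N(0,1/r)$ entries and columns $\Omega_i$. Put $t=\sqrt{L\gamma}/(L\sqrt m\,\|\Omega\|_F^2)$. Let $S\in R^{m\times r}$ have the columns $(f(c+t\Omega_i)-f(c))/t$.

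*Step (ii).* With $p=1+1/h$, define the norms
$$\|v\|_S^2=2\|S^Tv\|^2+2L\gamma\|v\|^2,\qquad \|v\|_{\mathcal B}=\min\Big(\sum_B\|v^B\|_S^p\Big)^{1/p},$$
where the minimum is over the decompositions of $v$.

*Step (iii).* Return $\omega(\lambda)=\|\lambda\|_S^2+C_1(h^2/r)\|\lambda\|_{\mathcal B}^2$.

Its analysis needs two known facts.

- *Matrix deviation inequality* [17]. Let $T$ be a subset of the unit ball with Gaussian width $w(T)$. With probability at least $1-2e^{-u^2}$, all $v\in T$ satisfy $\big|\|\Omega^Tv\|-\|v\|\big|\le C(w(T)+u)/\sqrt r$.
- *Uniform convexity* [18]. In $L_p$ with $1<p\le2$,
$$\tfrac12\|u\|_p^2+\tfrac12\|v\|_p^2-\big\|\tfrac{u+v}2\big\|_p^2\ge\tfrac{p-1}4\|u-v\|_p^2.\tag{2.4}$$

**Lemma 2.1.** *There are constants $C_0,C_1,C_2$ with the following property. Suppose that (H1) and (H2) hold, $\mathrm{gap}(c)\le\gamma$ and $r\ge4C_0^2h$. Put $A=J(c)$. Then, with probability at least $1-2e^{-h}$,*

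*(i) $\omega(\lambda)-\frac12\|A^T\lambda\|^2$ is convex;*

*(ii) $\omega(\lambda^*)\le C_2\big[L\gamma+(h^2/r)(\sigma_b^2+L\gamma)\big]$.*

**Proof.** For each $B\in\mathcal B$, take the unit ball of the span of the rows of $A$ indexed by $B$. Let $T$ be the convex hull of these balls. Gaussian concentration gives $w(T)\le\sqrt b+\sqrt{2\ln|\mathcal B|}\le3\sqrt h$. Hence, with the stated probability, every decomposition satisfies

$$\big|\|\Omega^TA^Tv\|-\|A^Tv\|\big|\le\beta\sum_B\|A^Tv^B\|,\qquad\beta=C_0\sqrt{h/r}\le\tfrac12.\tag{2.5}$$

By (2.1) and the choice of $t$, $\|S-A\Omega\|_F\le\sqrt{L\gamma}$. Therefore

$$\|\Omega^TA^Tv\|\le\|v\|_S\le2\|\Omega^TA^Tv\|+3\sqrt{L\gamma}\,\|v\|.\tag{2.6}$$

(i) For a single block, (2.5) and (2.6) give $\|A^Tv^B\|\le2\|v^B\|_S$. Since $|\mathcal B|^{1-1/p}\le e$, Hölder's inequality and (2.5) give $\|A^Tv\|\le\|v\|_S+2e\beta\|v\|_{\mathcal B}$.

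An $\ell_p$-sum of Euclidean spaces embeds isometrically in $L_p$, so it satisfies (2.4). Applying this to optimal decompositions of $u$ and $v$ shows that $\|\cdot\|_{\mathcal B}$ satisfies (2.4) as well. With $C_1=4e^2C_0^2$,

$$\tfrac{\omega(u)+\omega(v)}2-\omega\big(\tfrac{u+v}2\big)\ge\tfrac14\big(\|u-v\|_S^2+4e^2\beta^2\|u-v\|_{\mathcal B}^2\big)\ge\tfrac18\|A^T(u-v)\|^2.$$

So the continuous function in (i) is midpoint convex, hence convex.

(ii) Take a decomposition that attains $\sigma_b$. By (2.3) and (1.1),
$$\Sigma:=\sum_B\|A^T\lambda^B\|\le\sigma_b+\sqrt{2L\gamma},\qquad\|A^T\lambda^*\|\le\sqrt{2L\gamma}.$$
Also $\sum_B\|\lambda^B\|\le1$. Now (2.5) and (2.6) give $\|\lambda^*\|_S\le2\beta\Sigma+6\sqrt{L\gamma}$ and $\|\lambda^*\|_{\mathcal B}\le3\Sigma+3\sqrt{L\gamma}$. This proves (ii). □

Given an integer $K\ge4$, put

$$a=\frac8{\mu K},\qquad\nu=\frac{K\gamma}{8\ell},\qquad\delta^2=\frac\nu{2L},\qquad\Psi(\lambda)=4a\,\omega(\lambda)+\nu\sum_j\lambda_j\ln(m\lambda_j).\tag{2.7}$$

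Note that $\Psi\ge0$ on $\Lambda$. In place of the quadratic program of an SQP method, we solve

$$\Theta(P)=\max_{\lambda\in\Lambda}\{P^T\lambda-\Psi(\lambda)\},\qquad P\in R^m.\tag{2.8}$$

This needs no oracle call. The function $\Theta$ is convex and nondecreasing in each entry of $P$.

**Lemma 2.2.** *Problem (2.8) has a unique solution $\lambda$, and $\lambda>0$. If Lemma 2.1(i) holds, then for all $\lambda'\in\Lambda$,*
$$P^T\lambda'-\Psi(\lambda')\le\Theta(P)-2a\|A^T(\lambda'-\lambda)\|^2-\nu\,\mathrm{KL}(\lambda'\|\lambda).$$

**Proof.** The entropy term is strictly convex and has infinite slope at the boundary of $\Lambda$, whereas $\omega$ is convex and Lipschitz on $\Lambda$. This gives the first claim. Up to a convex function, $\Psi$ is the sum of $2a\|A^T\lambda\|^2$ and the entropy term. The two subtracted quantities are the Bregman distances of these two functions, so the inequality follows from the optimality condition at $\lambda$. □

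**Algorithm B.**

*Parameters:* $b,h,r,K$ and a tolerance $\varepsilon>0$.

*Step 0. Initialization.* Take $x^0$ and $\gamma_0\ge\mathrm{gap}(x^0)$. Set $c=x^0$ and $\gamma=\gamma_0$.

*Step 1. Start a cycle.* If $\gamma\le\mu\varepsilon^2/2$, return $c$. Otherwise run Algorithm A, form (2.7), and set $x=z=c$ and $T=0$.

*Step 2. Compute a multiplier.* Put
$$y=\frac{(K+3T)x+z+c}{K+3T+2},\qquad P'=(K+3T+2)f(y)-(K+2T+1)f(c).$$
Let $\lambda$ solve (2.8) for $P'$.

*Step 3. Compute a direction.* Evaluate $g=J(y)^T\lambda$. Put $\theta=\min\{1,\delta/(a\|g\|)\}$, with $\theta=1$ if $g=0$, and put $d=-\theta ag$.

*Step 4. Update.* Replace $(z,x,T)$ by
$$z^+=z+d,\qquad x^+=\frac{(K+3T)x+\theta(z^++2c)}{K+3T+3\theta},\qquad T^+=T+\theta.$$

*Step 5. Test.* If $T\ge K$, or if this cycle has made $2K$ iterations, set $c:=x$ and $\gamma:=7\gamma/8$ and go to Step 1. Otherwise go to Step 2.

A cycle makes at most $2K$ gradient calls and $2K+r+1$ value calls. The $r$ probes of Algorithm A can be evaluated simultaneously. If $\|x^0-x^*\|\le R$, one may take $\gamma_0=LR^2/2$.

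## 3. Global convergence

Adding one constant to all the $f_j$ does not change the iterates, so we assume $F(x^*)=0$ in this section. To the state of a cycle we attach the vector
$$P=(K+3T)f(x)-(K+2T)f(c),$$
and we write $P^+$ for its value after Step 4.

The sketch describes $A=J(c)$, whereas the step uses $J(y)=A+E$. The rows $E_j$ need not be small. The anchor $c$ therefore enters each iteration twice. Its share in $y$ pays for the $\lambda$-average of $\|E_j\|^2$, and its extra share in $x^+$ controls every row separately.

**Lemma 3.1.** *Suppose that (H1), (H2) and Lemma 2.1(i) hold, and $K^2\ge64\kappa$. Then each iteration satisfies*

$$\Theta(P^+)+\frac{\|z^+-x^*\|^2}{2a}+\frac{\|d\|^2}{4a}\le\Theta(P)+\frac{\|z-x^*\|^2}{2a}.\tag{3.1}$$

**Proof.** Put $M=K+3T+2$ and $D=\sum_j\lambda_j\|E_j\|^2$. Let $l(u)=\lambda^Tf(y)+g^T(u-y)$. Then $M\lambda^Tf(y)=(M-2)l(x)+l(z)+l(c)$. By (2.1),
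$$l(x)\le\lambda^Tf(x),\qquad l(c)\le\lambda^Tf(c)-\frac D{2L},\qquad l(x^*)\le0.$$
Since $\Theta(P')=\lambda^TP'-\Psi(\lambda)$, it follows that

$$\Theta(P')\le\Theta(P)+g^T(z-x^*)-\frac D{2L}.\tag{3.2}$$

Next define
$$y'=y+\frac dM,\qquad\hat x=\frac{My'+c}{M+1},\qquad\hat P=(M+1)f(\hat x)-(K+2T+2)f(c).$$
By (2.2), (2.1) and the Lipschitz property,

$$\begin{aligned}(M+1)f_j(\hat x)&\le Mf_j(y')+f_j(c)-\tfrac1{3L}\|\nabla f_j(y')-\nabla f_j(c)\|^2,\\ Mf_j(y')&\le Mf_j(y)+\nabla f_j(y)^Td+\tfrac L{2M}\|d\|^2,\\ \|\nabla f_j(y')-\nabla f_j(c)\|^2&\ge\tfrac12\|E_j\|^2-\tfrac{L^2}{M^2}\|d\|^2.\end{aligned}$$

Since $L/M\le L/K\le1/(8a)$, these inequalities give

$$\hat P_j\le P_j'+(Ad)_j+w_j+\frac{\|d\|^2}{8a},\qquad w_j:=(Ed)_j-\frac{\|E_j\|^2}{6L}.\tag{3.3}$$

Maximizing over $E_j$ shows that $w_j\le\frac32L\|d\|^2\le\frac32L\delta^2\le\nu$. For every real $u$ we have $e^{\min\{u,1\}}\le1+u+u^2$. Apply this with $u=(Ed)_j/\nu$. For all $\lambda'\in\Lambda$ we obtain

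$$w^T\lambda'-\nu\,\mathrm{KL}(\lambda'\|\lambda)\le\nu\ln\sum_j\lambda_je^{w_j/\nu}\le\lambda^TEd+\frac{\delta^2D}\nu=\lambda^TEd+\frac D{2L}.$$

Moreover,
$$(\lambda')^TAd-2a\|A^T(\lambda'-\lambda)\|^2\le\lambda^TAd+\frac{\|d\|^2}{8a}.$$
Combine these two bounds with (3.3) and with Lemma 2.2 for $P'$, and maximize over $\lambda'$. This gives
$$\Theta(\hat P)\le\Theta(P')+g^Td+\frac D{2L}+\frac{\|d\|^2}{4a}.$$
The term in $D$ cancels against (3.2), so

$$\Theta(\hat P)\le\Theta(P)+g^T(z^+-x^*)+\frac{\|d\|^2}{4a}.\tag{3.4}$$

Finally, $(K+3T^+)x^+=(1-\theta)(K+3T)x+\theta(M+1)\hat x$. Convexity of the $f_j$ gives $P^+\le(1-\theta)P+\theta\hat P$ in every entry. As $\Theta$ is convex and nondecreasing, and $\theta g=-d/a$, (3.4) yields
$$\Theta(P^+)\le\Theta(P)-\frac{d^T(z^+-x^*)}a+\frac{\|d\|^2}{4a}.$$
The identity $-2d^T(z^+-x^*)=\|z-x^*\|^2-\|z^+-x^*\|^2-\|d\|^2$ now gives (3.1). □

**Lemma 3.2.** *Suppose in addition that $\mathrm{gap}(c)\le\gamma$, $K\ge46\sqrt{\kappa\ell}$ and $\omega(\lambda^*)\le\mu K^2\gamma/128$. Then the cycle ends with $\mathrm{gap}(x)\le7\gamma/8$.*

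**Proof.** At the start of the cycle, $P=0$ and $\Theta(0)\le0$. By (H2), $\|c-x^*\|^2/(2a)\le K\gamma/8$. Also $\Psi(\lambda^*)\le K\gamma/4+K\gamma/8$. Sum (3.1) and use $\Theta(P)\ge P^T\lambda^*-\Psi(\lambda^*)$. After any number of iterations,

$$(K+3T)\,\mathrm{gap}(x)+\frac1{4a}\sum\|d\|^2\le\big(\tfrac32K+2T\big)\gamma.\tag{3.5}$$

Since $T<K+1$, this gives $\sum\|d\|^2\le16aK\gamma$. An iteration with $\theta<1$ has $\|d\|=\delta$. Hence there are at most $16aK\gamma/\delta^2=2048\kappa\ell/K\le K$ such iterations. Every other iteration raises $T$ by one, so the cycle ends with $T\ge K$. For such $T$ we have $(\frac32K+2T)/(K+3T)\le\frac78$, and (3.5) gives the claim. □

**Theorem 3.1.** *Suppose that (H1) and (H2) hold, $\gamma_0>\mu\varepsilon^2/2$ and $\pi\in(0,1)$. Put*
$$N=\Big\lceil8\ln\frac{2\gamma_0}{\mu\varepsilon^2}\Big\rceil,\qquad h=b\ell+\ln\frac{2N}\pi.$$
*For a sufficiently large absolute constant $C$, let*

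$$K\ge C\sqrt{\kappa\ell},\qquad r\ge C\Big[h+\frac{h^2}{K^2}\Big(\kappa+\frac{\sigma_b^2}{\mu^2\varepsilon^2}\Big)\Big].\tag{3.6}$$

*Then Algorithm B makes at most $2KN$ gradient calls and $(2K+r+1)N$ value calls. With probability at least $1-\pi$, its output is within distance $\varepsilon$ of $x^*$.*

**Proof.** There are at most $N$ cycles, and each has $\gamma>\mu\varepsilon^2/2$. Suppose that a cycle starts with $\mathrm{gap}(c)\le\gamma$. The conclusions of Lemma 2.1 then hold with conditional probability at least $1-\pi/N$. In that case (3.6) gives
$$\omega(\lambda^*)\le C_2\mu\gamma\Big[\kappa+\frac{h^2}r\Big(\kappa+\frac{2\sigma_b^2}{\mu^2\varepsilon^2}\Big)\Big]\le\frac{\mu K^2\gamma}{128}.$$
By Lemma 3.2, the inequality $\mathrm{gap}(c)\le\gamma$ passes to the next cycle. It therefore holds at termination with probability at least $1-\pi$, and (H2) completes the proof. □

## 4. Rate of convergence

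We now choose the parameters. Upper bounds for the constants in each statement, and a lower bound $\mu$ where it occurs, are given to the algorithm.

**Theorem 4.1.** *Suppose that (H1) and (H2) hold, and let $k\ge\sqrt\kappa$. With probability at least $1-\pi$, a point within distance $\varepsilon$ of $x^*$ is found with $\tilde O(k)$ gradient calls and*

*(i) $\tilde O\big(k+(\sigma_1/\mu\varepsilon k)^2\big)$ value calls; or*

*(ii) $\tilde O(k+s+s^2\kappa/k^2)$ value calls, if $\lambda^*$ has at most $s$ nonzero entries.*

**Proof.** Apply Theorem 3.1 with $K=\lceil Ck\sqrt\ell\,\rceil$. Take $b=1$ for (i). Take $b=s$ for (ii), so that $\sigma_b=0$. □

In (ii) the accuracy enters only through logarithms. The bound does not involve the size or conditioning of the gradients, the smallest positive multiplier, or the slack of the inactive functions.

The next result removes strong convexity and controls $F$ itself. Its proof relies on the fact that (i) involves $\sigma_1$ and not the largest gradient.

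**Theorem 4.2.** *Suppose that (H1) holds, that a solution satisfies $\|x^*-x^0\|\le R$, and that $\|\nabla f_j(x)\|\le G$ whenever $\|x-x^0\|\le3R$. Let $k\ge\sqrt{1+LR^2/\varepsilon}$. With probability at least $1-\pi$, a point with $F(x)\le F(x^*)+\varepsilon$ is found with $\tilde O(k)$ gradient calls and $\tilde O\big(k+(GR/\varepsilon k)^2\big)$ value calls.*

**Proof.** We may assume $\varepsilon<GR$, since otherwise $x^0$ will do. Put $\eta=\varepsilon/4$ and $\mu=\eta/(2R^2)$. First consider a level $\tau\ge F(x^*)+\eta$ and the set $X=\{x:F(x)\le\tau\}$.

Let $u$ satisfy $\|u-x^*\|\le2R$ and $\mathrm{dist}(u,X)\le\rho\le R$, and let $\bar u$ be its projection onto $X$. Since $x^*$ is a Slater point, $u-\bar u=\sum_j\alpha_j\nabla f_j(\bar u)$, where $\alpha_j\ge0$, and $\alpha_j>0$ only if $f_j(\bar u)=\tau$. For such $j$, convexity gives $\nabla f_j(\bar u)^T(\bar u-x^*)\ge\eta$. Hence
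$$\eta\sum_j\alpha_j\le(u-\bar u)^T(\bar u-x^*)\le2R\rho,\qquad\text{so}\qquad\mu\sum_j\alpha_j\le\frac\rho R\le1.$$
It follows that $\bar u$ solves the minimax problem with the $m+1$ functions
$$\tfrac\mu2\|x-u\|^2\quad\text{and}\quad f_j(x)-\tau+\tfrac\mu2\|x-u\|^2\quad(j\in I),$$
with multiplier $(1-\mu\sum_j\alpha_j,\ \mu\alpha)$. For this problem $\kappa=1+L/\mu$ and $\sigma_1\le\mu\rho+G\rho/R$, and we may take $\gamma_0=(L+\mu)\rho^2/2$.

Apply Theorem 4.1(i) with tolerance $\rho/2$. The ratio $\sigma_1/(\mu\rho)$ is $O(GR/\varepsilon)$ for every $\rho$, so the cost is within the stated bounds. The result $u^+$ satisfies $\mathrm{dist}(u^+,X)\le\rho/2$ and $\|u^+-x^*\|\le\|u-x^*\|+\rho/2$.

Start with $u=x^0$ and $\rho=R$, and halve $\rho$ each time. All these points stay within $2R$ of $x^*$. After $\lceil\log_2(GR/\eta)\rceil$ rounds, $F(u)\le\tau+\eta$.

This procedure can be run at the same cost for any $\tau$. It either yields $F(u)\le\tau+\eta$ or, barring failure, shows that $F(x^*)>\tau-\eta$. Start from the interval $[F(x^0)-GR,F(x^0)]$, which contains $F(x^*)$, and always take its midpoint as $\tau$. An interval of length $l$ is replaced by one of length at most $l/2+\eta$, whose upper end bounds $F$ at a known point. After $O(1+\log(GR/\varepsilon))$ trials the length is at most $3\eta$. A union bound over all runs completes the proof. □

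The method also applies to nonconvex functions, the setting of [4]. Stationarity is then measured by the Moreau envelope $\varphi(u)=\min_x\{F(x)+L\|x-u\|^2\}$, as in [19].

**Corollary 4.3.** *Let the $f_j$ be possibly nonconvex, with $L$-Lipschitz gradients of norm at most $G$. Let $F(x^0)-\inf F\le\Delta_0$, and put $Q=1+L\Delta_0/\varepsilon^2$. For every $k\ge1$, a point with $\|\nabla\varphi(u)\|\le\varepsilon$ is found with probability at least $1-\pi$, using $\tilde O(Qk)$ gradient calls and $\tilde O\big(Q(k+(G/\varepsilon k)^2)\big)$ value calls.*

**Proof.** Let $\bar u$ attain $\varphi(u)$, so that $\nabla\varphi(u)=2L(u-\bar u)$. The functions $f_j+L\|\cdot-u\|^2$ have $\mu=L$, $\kappa=3$, $\sigma_1\le2G$ and $\mathrm{gap}(u)\le G^2/(2L)$. Theorem 4.1(i) gives $v$ with $\|v-\bar u\|\le\rho:=\varepsilon/(8L)$. If $\|v-u\|\le3\rho$, then $\|\nabla\varphi(u)\|\le\varepsilon$ and we stop. Otherwise
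$$\varphi(v)\le\varphi(u)-L\|\bar u-u\|^2+L\|\bar u-v\|^2\le\varphi(u)-3L\rho^2,$$
and we continue from $v$. Starting at $x^0$, this happens $O(Q)$ times. □

## 5. Worst-case examples

In this section every $f_j$ is $\frac\mu2\|x\|^2$ plus an affine function, and $x^0=0$. Gradient calls may use any $\lambda\in R^m$. We begin with a lemma on Gaussian matrices.

**Lemma 5.1.** *Let $t,k\ge1$ and $V\ge0$ be integers. Put $\Delta=100t$, $p=100k\Delta$ and $q=p+t$, and suppose that $k+V\le p/2$. Let $Z\in R^{p\times q}$ be standard Gaussian. An algorithm adaptively computes at most $V$ products $Zu$ and at most $k$ products $Z^Ty$. Let $U$ be the span of the vectors $y$ that it uses. Then, with probability at least $0.96$,*
$$\|Z^Ty\|^2\ge10t\,y_1^2\quad\text{for all }y\in U.\tag{5.1}$$

**Proof.** We maintain orthonormal vectors $v_1,v_2,\dots\in R^q$ whose span $\mathcal V$ contains the earlier vectors $u$ and $Z^Ty$, and we reveal the columns $c_i=Zv_i$. Let $\Pi$ be the projector onto the orthogonal complement of the current $U$. We claim that, given the past, $Z$ restricted to $\mathcal V^\perp$ is $\Pi$ times a standard Gaussian matrix. This holds initially. Queries with known answers can be skipped, which leaves two cases. In both, $g_i$ is a fresh standard Gaussian vector.

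- For a product $Zu$, let $v_i$ be the normalized component of $u$ orthogonal to $\mathcal V$. Then $c_i=\Pi g_i$.
- For a product $Z^Ty$, we may take $y$ to be a unit vector orthogonal to $U$. The component of $Z^Ty$ in $\mathcal V^\perp$ is $\chi v_i$, where $\chi^2\sim\chi^2_{q-i+1}$ and $v_i$ is an independent uniform direction. After $\Pi$ is updated, $c_i=\chi y+\Pi g_i$.

In both cases the unrevealed block is independent of what was revealed, so the claim persists. For $y\in U$ we have $\|Z^Ty\|^2=\sum_i(c_i^Ty)^2$. Hence the failure of (5.1) is the event
$$\mathcal E=\Big\{\sum_i(c_i^Ty)^2<\tfrac\Delta{10}\,y_1^2\ \text{ for some }y\in U\Big\}.$$

Let $\mathbb P$ be the law of this process. Define $\mathbb Q$ by replacing $\chi^2_{q-i+1}$ with $\chi^2_{q+\Delta-i+1}$, keeping all other conditional laws and the decisions of the algorithm unchanged. Only the at most $k$ products $Z^Ty$ are affected. Let $\psi$ be the digamma function. For $l\ge p/2$, the bound $\psi'(x)\le2/x$, valid for $x\ge1$, gives
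$$\mathrm{KL}(\chi^2_l\,\|\,\chi^2_{l+\Delta})=\ln\Gamma\big(\tfrac{l+\Delta}2\big)-\ln\Gamma\big(\tfrac l2\big)-\tfrac\Delta2\psi\big(\tfrac l2\big)\le\frac{\Delta^2}{2l}\le\frac{\Delta^2}p.$$
By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)\le k\Delta^2/p=\Delta/100$.

Under $\mathbb Q$, after $i$ columns, let $Z'$ be a fresh $p\times(q+\Delta-i)$ standard Gaussian matrix and put
$$W=\sum_{j\le i}c_jc_j^T+\Pi Z'Z'^T\Pi.$$
The two cases above, applied to $Z'$, show that one more step does not change the law of $W$. So the final $W$ is a Wishart matrix with $q+\Delta$ degrees of freedom. Consequently $1/(W^{-1})_{11}\sim\chi^2_{t+\Delta+1}$; see [20, Section 3.2].

For $y\in U$ we have $\sum_i(c_i^Ty)^2=y^TWy\ge y_1^2/(W^{-1})_{11}$. A Chernoff bound gives
$$\mathbb Q(\mathcal E)\le\Pr(\chi^2_\Delta\le\Delta/10)\le e^{-\Delta/2}.$$
By the data processing inequality,
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2}{\Delta/2}\le0.04.\qquad\square$$

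**Theorem 5.1.** *Let $k\ge1$, $V\ge0$ and $\mu,\varepsilon>0$. There are $m\le C(k+V)$, a dimension $n$ and a distribution of problems with $L=\mu$ and*
$$\|x^*\|\le3\varepsilon,\qquad\max_j\|\nabla f_j(x^*)\|\le C\mu\varepsilon k\sqrt{k+V},$$
*with the following property. Any algorithm that makes at most $k$ gradient calls and $V$ value calls returns a point within distance $\varepsilon$ of $x^*$ with probability at most $1/10$.*

**Proof.** By scaling, let $\mu=\varepsilon=1$. Take $t=t_0\lceil(k+V)/k\rceil$ for a large absolute integer $t_0$, and let $p,q,Z$ be as in Lemma 5.1. Put $y^*=(ZZ^T)^{-1}e_1$ and $\xi=Z^Ty^*$.

Then $\|\xi\|^{-2}\sim\chi^2_{t+1}$. Also $y^*=\|\xi\|^2(1,-\beta)$, where $\beta$ is the least-squares coefficient vector of the first row of $Z$ on the other rows. The mean of the inverse Wishart law [20] gives $\mathbb E\|\beta\|^2=(p-1)/t$. Hence, with probability at least $0.97$,

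$$\frac1{2t}\le\|\xi\|^2\le\frac2t,\qquad\|\beta\|^2\le\frac{100p}t,\qquad\text{all rows of }Z\text{ have norm at most }2\sqrt q.\tag{5.2}$$

On this event, $\|y^*\|_1\le21p/t^{3/2}$.

Let $O\in R^{n\times q}$ be uniformly distributed among matrices with orthonormal columns, independently of $Z$. With $\rho=2\sqrt t$ and $\alpha=42p/t$, define the $m=2p$ functions
$$\tfrac12\|x\|^2\pm\alpha\,(ZO^Tx-\rho e_1)_i,\qquad i=1,\dots,p.$$
All of them are equal at $x^*=\rho O\xi$. Under (5.2) we have $\|\rho y^*/\alpha\|_1\le1$, so $0\in\partial F(x^*)$ and $x^*$ is the solution. Since $\alpha=O(k)$ and $q=O(k+V)$, the stated bounds hold. Our distribution is this one conditioned on (5.2). We first analyze it without conditioning.

A value call reveals $ZO^Tx$, and a gradient call reveals a vector $OZ^Ty$. Lemma 5.1 applies conditionally on $O$. Since $\xi^TZ^Ty=y_1$, (5.1) says that the projection of $\xi$ onto $Z^TU$ has squared norm at most $1/(10t)$. Together with (5.2), this gives

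$$\mathrm{dist}^2(\rho\xi,Z^TU)\ge4t\Big(\frac1{2t}-\frac1{10t}\Big)=\frac85.\tag{5.3}$$

It remains to treat outputs outside $OZ^TU$. Condition on $Z$, and regard the output $\hat x$ as a last value query. At each value query, let $\mathcal W$ be the span of the earlier value queries and the earlier vectors $OZ^Ty$. If the query is not in $\mathcal W$, let $w_i$ be its normalized component orthogonal to $\mathcal W$. The $w_i$ are orthonormal.

The conditional law of $O$ is invariant under orthogonal maps of $R^n$ that fix $\mathcal W$ pointwise. Hence $\mathbb E\|O^Tw_i\|^2\le q/(n-k-V)$. For large $n$, we therefore have $\sum_i\|O^Tw_i\|^2\le1/4$ with probability at least $0.99$.

On this event write $\hat x=Ov+w$ with $v\in Z^TU$ and $w\in\mathrm{span}\{w_i\}$. Then $\|O^Tw\|\le\|w\|/2$. With $u=v-\rho\xi$, (5.3) gives
$$\|\hat x-x^*\|^2\ge\|u\|^2-\|u\|\|w\|+\|w\|^2\ge\tfrac34\|u\|^2>1.$$
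The probability of success, given (5.2), is thus at most $0.05/0.97<1/10$. □

Theorem 5.1 shows that Theorem 4.1(i) is optimal, up to logarithms, whenever $V\ge k\ge\sqrt\kappa$. For Theorem 4.2, use it with the distance $R/3$ and with $\mu=18\varepsilon/R^2$. Then $F(x)\le F(x^*)+\varepsilon$ forces $\|x-x^*\|\le R/3$. On the ball of radius $3R$, all gradients are $O(\varepsilon k\sqrt{k+V}/R)$. So, if $LR^2\ge18\varepsilon$, any algorithm for that class needs
$$k^2(k+V)=\Omega\big((GR/\varepsilon)^2\big).$$

For deterministic algorithms, extra value calls do not remove the exponent $2/3$, and a small active set does not remove it either.

**Theorem 5.2.** *Let $k\ge1$, $V\ge0$, $\mu,\varepsilon>0$, $m=8k^2$ and $n\ge V+k+2$. For every deterministic algorithm with at most $k$ gradient calls and $V$ value calls, there is a problem with $L=\mu$ such that*

*(i) exactly one function is active at $x^*$, $\|x^*\|\le2\varepsilon$, and $\max_j\|\nabla f_j(x^*)\|\le12\mu\varepsilon k^{3/2}$;*

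*(ii) the output is farther than $\varepsilon$ from $x^*$.*

**Proof.** By scaling, let $\mu=1$ and $\varepsilon=1/2$. We may assume that exactly $k$ gradient calls are made, with weights $\lambda^1,\dots,\lambda^k$. We answer all calls according to
$$f_j(x)=\tfrac12\|x\|^2-(ZO^Tx)_j.$$
Here $Z\in R^{m\times(k+1)}$ has columns numbered $0,\dots,k$, and $O$ has orthonormal columns. Both are fixed gradually. Column $0$ of $Z$ is the all-ones vector $\mathbf 1$.

*Construction of $Z$.* Put $R_0=I$ and $w^0=0$. At the $i$th gradient call, consider the polytope of all $w\in R^m$ with
$$w_j=1\ \ (j\notin R_{i-1}),\quad0\le w_j\le4k\ \ (j\in R_{i-1}),\quad\mathbf 1^Tw=m,\quad(w-\mathbf 1)^T\lambda^l=0\ \ (l\le i).$$
It contains $\mathbf 1$. Let $w^i$ be a vertex, and put $R_i=\{j\in R_{i-1}:w_j^i=0\}$. Among the coordinates in $R_{i-1}$, at most $i+1\le2k$ lie strictly between their bounds, and at most $2k$ equal $4k$. Thus $|R_k|\ge4k^2$.

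Let column $i$ of $Z$ be $\sqrt k\,(w^i-w^{i-1})$. It is orthogonal to $\lambda^1,\dots,\lambda^{i-1}$. Hence $g^i=Z^T\lambda^i$ is supported on the coordinates $0,\dots,i$ and is determined at the time of call $i$.

*Construction of $O$.* After call $i$, extend $O$ isometrically to $\mathrm{span}\{g^1,\dots,g^i\}$, choosing any new image direction orthogonal to all earlier value queries. Let $H$ be the final span. Map $H^\perp$ to directions orthogonal to $OH$, to all value queries and to the output $\hat x$. The dimension $n$ allows this. A value query $x$ made after $i$ gradient calls then has $O^Tx\in\mathrm{span}\{g^1,\dots,g^i\}$. So every answer is determined when it is needed, and $O^T\hat x\in H$.

*Selection of the active function.* Let $z=(1,-1/\sqrt k,\dots,-1/\sqrt k)$, so $\|z\|^2=2$. Since $Zz=\mathbf 1-w^k$ is orthogonal to every $\lambda^i$, we have $z\perp H$.

Let $\Pi$ be the projector onto $\mathrm{span}\{\lambda^i\}$. Its trace is at most $k$, so some $j_*\in R_k$ has $\Pi_{j_*j_*}\le1/4$. Put $\zeta=-(e_{j_*}-\Pi e_{j_*})/20$ and $\zeta_*=\zeta_{j_*}$. Then $-\frac1{20}\le\zeta_*\le-\frac3{80}$, while $|\zeta_j|\le\frac1{40}$ for $j\ne j_*$.

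Replace $Z$ by $Z+\zeta z^T$. No answer changes, because $\zeta\perp\lambda^i$ and $z\perp H$. Let $a_j$ denote the new rows. Then $a_{j_*}=e_0+\zeta_*z$, and for $j\ne j_*$,
$$(a_j-a_{j_*})^Ta_{j_*}=-\zeta_*w_j^k+(\zeta_j-\zeta_*)(1+2\zeta_*)>0.$$
So only $f_{j_*}$ is active at $x^*=Oa_{j_*}$. Its gradient vanishes there, so $x^*$ is the solution. Moreover $\|x^*\|\le1$, and
$$\|\hat x-x^*\|\ge\frac{z^Ta_{j_*}}{\|z\|}=\frac{1+2\zeta_*}{\sqrt2}>\frac12.$$

Finally, each sequence $w_j^0,\dots,w_j^k$ changes at most twice, each time by at most $4k$. Hence $\|\nabla f_j(x^*)\|=\|a_j-a_{j_*}\|\le6k^{3/2}$. □

On these problems $\kappa=1$ and $\sigma_1=0$, and one may take $\gamma_0=2\mu\varepsilon^2$. By Theorem 3.1 with $b=1$, Algorithm B solves each of them with probability $0.99$ using $O(\log m)$ calls in all.

## 6. Concluding remarks

For smooth convex minimax problems in high dimension, $k$ gradient calls and $V\ge k$ value calls are tied by $k^2V\approx(GR/\varepsilon)^2$, up to logarithms, once $k$ reaches the accelerated rate for a single function. Under strong convexity, random probing makes the inactive functions cost only logarithmic factors from any starting point. This is a global counterpart of the active-set reduction in [4], and Theorem 5.2 shows that it has no deterministic, dimension-free version.

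These results count oracle calls, and we report no numerical experiments. For $b=1$, which covers Theorems 4.1(i) and 4.2 and Corollary 4.3, subproblem (2.8) is an explicit convex program in $m$ variables. For $b=s$ it involves $\binom ms$ blocks, so Theorem 4.1(ii) is not a bound on running time.

Two questions remain open. Theorem 5.1 shows that $\Omega(s)$ calls are necessary with $s$ active functions, but we do not know whether the term $s^2\kappa/k^2$ is needed. We also do not claim that the trade-off in Corollary 4.3 is optimal.
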